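# A Short Derivation of the Quasi-Equilibria in an All-Pay Model of Annexation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Unwin model annexation and trade wars by an all-pay auction between two countries with private, uniformly distributed resources, in which the loser keeps a fraction $\alpha<1$ of its output. This note gives a short proof of their exact formula for the quasi-equilibrium when neither country has a comparative advantage. The only integral needed is that of a quadratic polynomial, and the proof also shows that the bids are globally optimal. For $0<\alpha<1$ the same argument gives a closed form when one country does have a comparative advantage. The other country then bids zero with positive probability, and Kang and Unwin's approximate formula for this case fails on an interval of resource levels. As in their work, quasi-equilibria ignore the resource constraint and are sought among continuous monotone strategies with differentiable inverses.

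## 1. Introduction

Resources spent on a conflict are lost whether or not the conflict is won, which makes the all-pay auction a natural model of war. Hodler and Yektaş [1] studied two countries with privately known resources, where the victor seizes all of the loser's output. Kang and Unwin [2] allowed the loser to keep a share, with territorial annexation and trade wars in mind.

The main exact result of [2], its Theorem 1, gives the quasi-equilibrium when the ratio $\lambda$ of the countries' aggressive powers equals the ratio $\beta$ of their production levels. The proof there finds the general solutions of two differential equations, with three constants $K_0,K_1,K_2$. It eliminates two constants, factors a quadratic for the third, discards a root and substitutes back. I know of no other proof.

These steps can be avoided by using the boundary condition at the highest bid first. It forces countries of equal strength to have equal private resource variables, and the one equation that remains is an exact derivative. This proves the theorem for all parameters for which its formula is defined, without using any lemma of [1] or [2].

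Theorem 2 of [2] proposes an approximation for $\lambda\ne\beta$, with no error bound. That formula cannot be proved to approximate the quasi-equilibrium, because its error does not tend to zero (Corollary 2 below). The exact solution is proved in its place.

Section 2 sets out the model, and Section 3 reduces optimality to two first order conditions. Section 4 contains the new proof for $\lambda=\beta$, and Section 5 treats $\lambda\neq\beta$. Section 6 discusses related work and the origins of the ideas used.

## 2. Partial Forfeiture of Output

Country $i=1,2$ has public aggressive power $\lambda_i>0$ and production level $\beta_i>0$. Put $\lambda=\lambda_1/\lambda_2$ and $\beta=\beta_1/\beta_2$. Relabelling the countries if necessary, assume $\beta\le\lambda$.

Each country privately knows its resource variable, or *type*, $r_i$. The types are independent and uniform on $[\epsilon,1]$, where $0\le\epsilon<1$. The basic model has $\epsilon=0$. The cutoff is included because [2] introduces one for $\lambda\ne\beta$.

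Country $i$ devotes a bid $b_i=f_i(r_i)\geq0$ to aggression and receives

$$
W_i=\begin{cases}
\alpha\beta_i(r_i-b_i), & \lambda_ib_i<\lambda_jb_j,\\
\beta_i(r_i-b_i), & \lambda_ib_i=\lambda_jb_j,\\
\beta_i(r_i-b_i)+(1-\alpha)\beta_j(r_j-b_j), & \lambda_ib_i>\lambda_jb_j .
\end{cases}\tag{1}
$$

Thus $\alpha$ is the share the loser keeps, and $\alpha=0$ is total conquest. At $\alpha=1$ nothing is at stake and the formulas of [2] are undefined, so assume $0\le\alpha<1$. Write

$$t=\frac{\alpha-\epsilon}{1-\alpha},$$

and note that $r+t>0$ for all $r>\epsilon$.

Consider continuous strategies such that $f_i$ vanishes on $[\epsilon,a_i]$ and is strictly increasing on $[a_i,1]$, where $\epsilon\le a_i<1$. Call such a pair *regular* if it satisfies the boundary conditions

$$\min(a_1,a_2)=\epsilon,\qquad f_1(1)=f_2(1)/\lambda=:\bar y,\tag{2}$$

and the inverse functions

$$p(y)=f_1^{-1}(y),\qquad q(y)=f_2^{-1}(\lambda y)$$

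are differentiable on $(0,\bar y)$. The types $p(y)$ and $q(y)$ field equal strength. They satisfy $p(\bar y)=q(\bar y)=1$, $p(0^+)=a_1$ and $q(0^+)=a_2$.

A *quasi-equilibrium* is a regular pair in which every type $r_i>\epsilon$ bids optimally among all $b_i\ge0$, the constraint $b_i\le r_i$ being ignored.

In [2], quasi-equilibria are found by imposing the first order conditions and the boundary conditions on invertible strategies. This is the case $a_1=a_2=\epsilon$. Lemma 1 shows that the two notions agree in that case, so allowing one $a_i$ to exceed $\epsilon$ only strengthens the uniqueness claims below.

## 3. Mutual Best Responses

Let $0<y\le\bar y$. Suppose Country 1 with type $r$ bids $y$, or Country 2 with type $r$ bids $\lambda y$. By (1), their expected payoffs, divided by $\beta_2(1-\alpha)/(1-\epsilon)$, are respectively

$$
\begin{aligned}
u_1&=\beta(r-y)(q+t)+\int_\epsilon^{q}\big(s-f_2(s)\big)\,ds,\\
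u_2&=(r-\lambda y)(p+t)+\beta\int_\epsilon^{p}\big(s-f_1(s)\big)\,ds .
\end{aligned}
$$

Put $F=\beta p+q-(\beta+\lambda)y$.

**Lemma 1.** *A regular pair is a quasi-equilibrium if and only if, on $(0,\bar y)$,*

$$Fp'=\lambda(p+t),\qquad Fq'=\beta(q+t).\tag{3}$$

*Proof.* Differentiation gives

$$
\begin{aligned}
\partial_yu_1&=\big[Fq'-\beta(q+t)\big]+\beta(r-p)\,q',\\
\partial_yu_2&=\big[Fp'-\lambda(p+t)\big]+(r-q)\,p'.
\end{aligned}
$$

In a quasi-equilibrium these vanish at $r=p(y)$ and $r=q(y)$ respectively, which is (3).

Conversely, suppose the brackets vanish. Since $p',q'\ge0$, each payoff on $(0,\bar y]$ is non-decreasing up to the prescribed bid and non-increasing after it. Going beyond $\bar y$ costs more and wins no more often. A zero bid earns at most $\lim_{y\downarrow0}u_i$, because a tie at zero is no better than a win. It earns exactly this limit if the opponent bids zero with probability zero. By (2), that is so whenever a type $r>\epsilon$ is prescribed a zero bid. $\square$

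For $\epsilon=0$, the conditions (3) are eqs. (3) and (4) of [2]. Their sufficiency is not checked there.

## 4. The Quasi-Equilibrium when $\lambda=\beta$

**Theorem 1** (Kang and Unwin [2]). *Let $\lambda=\beta$, $\epsilon=0$ and $0\le\alpha<1$, so that $t=\alpha/(1-\alpha)$. There is exactly one quasi-equilibrium, namely*

$$f_2(r)=\beta f_1(r)=\frac{\beta+1}{6}\left(2r-t+\frac{t^3}{(r+t)^2}\right),\qquad 0\le r\le 1.\tag{4}$$

*When $\alpha=0$ the last term is read as zero.*

*Proof.* Suppose (3) holds. Then $F\neq0$ and $p'/(p+t)=q'/(q+t)$, so $(q+t)/(p+t)$ is constant. It equals $1$ at $\bar y$. Hence $q=p$, and $p(0^+)=0$ by (2).

Now $F=(\beta+1)p-2\beta y$, and either equation in (3), multiplied by $p+t$, reads

$$\beta\,\big[y(p+t)^2\big]'=(\beta+1)\,p(p+t)\,p'.$$

Integrating from $y=0$ gives

$$\beta y\,(p+t)^2=\frac{\beta+1}{6}\,\big(2p^3+3tp^2\big).\tag{5}$$

This is (4), since $\beta y=\beta f_1(p)=f_2(p)$ and $2p^3+3tp^2=(2p-t)(p+t)^2+t^3$.

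Conversely, the right side of (4) vanishes at $0$ and has derivative $\frac{\beta+1}{3}\big(1-t^3/(r+t)^3\big)>0$ for $r>0$. So (4) is a regular pair with $q=p$. Differentiating (5) recovers (3). $\square$

The formula also shows when ignoring the resource constraint is harmless.

**Corollary 1.** *In the setting of Theorem 1, the country with the larger type wins. The strategies satisfy $f_i(r)\le r$ for both $i$ and all $r$ if and only if*

$$\big(1+\max(\beta,1/\beta)\big)(1-\alpha)(2+\alpha)\le6 .$$

*In that case they form a Bayesian Nash equilibrium of the constrained game.*

*Proof.* The first claim follows from $q=p$. Each $f_i$ is convex with $f_i(0)=0$, so the constraint holds everywhere exactly when $f_i(1)\le1$. By (4), $f_2(1)=\beta f_1(1)=(\beta+1)(1-\alpha)(2+\alpha)/6$. Finally, a feasible bid that is optimal among all bids is optimal among feasible ones, and type $0$ can only bid $0$. $\square$

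## 5. The Quasi-Equilibrium when $\lambda\ne\beta$

The same two steps work in general, with a power law in place of $q=p$. Put

$$\gamma=\frac\beta\lambda,\qquad k(r)=(1+t)\left(\frac{r+t}{1+t}\right)^{\gamma}-t,\qquad \rho=\frac{\alpha^\gamma-\alpha}{1-\alpha}.$$

The function $k$ is strictly increasing with $k(1)=1$. Since $\gamma\le1$, it satisfies $k(r)\ge r$ on $[\epsilon,1]$. The identity $(\epsilon+t)/(1+t)=\alpha$ gives $k(\epsilon)=\epsilon+(1-\epsilon)\rho$.

**Theorem 2.** *Let $\beta\le\lambda$, $0<\alpha<1$ and $0\le\epsilon<1$. There is exactly one quasi-equilibrium, namely*

$$
\begin{aligned}
f_1(r)&=\frac{1}{\lambda(r+t)^{1+\gamma}}\int_\epsilon^r\big(\beta s+k(s)\big)(s+t)^\gamma\,ds,\\[4pt]
f_2(r)&=\begin{cases}0,& \epsilon\le r\le k(\epsilon),\\ \lambda f_1\big(k^{-1}(r)\big),& k(\epsilon)\le r\le1.\end{cases}
\end{aligned}\tag{6}
$$

*In particular, Country 2 bids zero with probability $\rho$.*

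*Proof.* By (3), the ratio $(q+t)/(p+t)^\gamma$ is constant. Its value at $\bar y$ gives $q=k(p)$. Thus $q\ge p$, and $p(0^+)=\epsilon$ by (2). Given $q=k(p)$, the two equations in (3) are equivalent. The first, multiplied by $(p+t)^\gamma$, reads

$$\lambda\big[y(p+t)^{1+\gamma}\big]'=\big(\beta p+k(p)\big)(p+t)^\gamma\,p'.\tag{7}$$

Integrating from $y=0$ gives (6).

Conversely, define $f_1,f_2$ by (6). The function $\beta s+k(s)$ is non-negative and strictly increasing. Bounding it by its value at $r$ gives $(\beta+\lambda)f_1(r)<\beta r+k(r)$ for $r>\epsilon$. Therefore

$$\lambda(r+t)f_1'(r)=\beta r+k(r)-(\beta+\lambda)f_1(r)>0 .$$

So the pair is regular, with $q=k(p)$. It satisfies (7), and hence (3). $\square$

The integrand in (6) is a sum of three powers of $s+t$. Integrating them gives the closed form

$$
f_1(r)=L(r)-L(\epsilon)\left(\frac{\epsilon+t}{r+t}\right)^{1+\gamma},\qquad
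L(r)=\frac{\beta(r+t)}{\beta+2\lambda}+\frac{k(r)+t}{2\beta+\lambda}-\frac{(1+\beta)t}{\beta+\lambda}.
$$

No iteration is needed, and one may take $\epsilon=0$.

For comparison, put $t_0=\alpha/(1-\alpha)$. The strategy proposed for Country 2 in Theorem 2 of [2] has the form

$$g(r)=\frac{\lambda r}{2\beta+\lambda}+c_0+c_1(r+t_0)^{1/\gamma}+c_2(r+t_0)^{-1-1/\gamma}\tag{8}$$

on all of $[\epsilon,1]$. Its constants come from an expansion in $\epsilon$ and an iteration for $K_0$. No refinement of these constants can make the error vanish.

**Corollary 2.** *Let $\beta<\lambda$ and $0<\alpha<1$. No quasi-equilibrium has both strategies strictly increasing. Moreover, there is $\delta>0$, depending only on $\alpha,\beta,\lambda$, such that the strategy $f_2$ in (6) satisfies*

$$\sup_{\epsilon\le r\le1}|g(r)-f_2(r)|\ge\delta$$

*for every $\epsilon\in[0,\rho/2]$ and every $g$ of the form (8).*

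*Proof.* Here $\rho>0$, which gives the first claim. Since $\epsilon\le\rho/2$ and $k(\epsilon)\ge\rho$, the function $f_2$ vanishes on $J=[\rho/2,\rho]$. The powers of $r+t_0$ with the distinct exponents $1,\,0,\,1/\gamma,\,-1-1/\gamma$ are linearly independent on $J$. Hence $\lambda r/(2\beta+\lambda)$ lies outside the span of the last three. That span is closed in the supremum norm on $J$, being finite-dimensional, so the distance $\delta$ to it is positive. $\square$

In [2] the cutoff is put only into the boundary conditions, and $t=t_0$ is kept in (3). This does not affect the conclusion. The proof of Theorem 2 shows that (6) is the only regular solution of (3) for any fixed $t>-\epsilon$. With $t=t_0$ one still has $k(\epsilon)>\epsilon$ and $k(\epsilon)\ge k(0)=\rho$.

## 6. Discussion

The discrepancy in Corollary 2 has a simple source. Take $t=t_0$, and define $\kappa$ by $\kappa+t=K_0(k+t)$, with $K_0>0$. In [2] the relation $q=\kappa(p)$ is used to split (3) into two equations, which are then solved separately. Their solutions vanishing at $\epsilon$ are

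$$
\begin{aligned}
g_1(r)&=\frac{1}{\lambda(r+t)^{1+\gamma}}\int_\epsilon^r\big(\beta s+\kappa(s)\big)(s+t)^{\gamma}\,ds,\\
g_2(r)&=\frac{\lambda}{\beta(r+t)^{1+1/\gamma}}\int_\epsilon^r\big(s+\beta\kappa^{-1}(s)\big)(s+t)^{1/\gamma}\,ds .
\end{aligned}
$$

The constant $K_0$ is then chosen to make $g_2(1)=\lambda g_1(1)$. As $K_0$ grows, $g_1(1)$ strictly increases and $g_2(1)$ strictly decreases, so at most one value works. For $\lambda=\beta$ and $\epsilon=0$, the value $K_0=1$ works and gives (4). Thus Theorem 1 also holds when read purely as a statement about this family of functions. For $\lambda\ne\beta$ and $0<\alpha<1$, the resulting pair cannot satisfy the relation $q=\kappa(p)$ from which it was derived, since $\kappa$ cannot fix both $\epsilon$ and $1$.

The tools used here are standard. The first order conditions and the power law relating $p$ and $q$ appear in [2], which follows [1]. Matching the types that make equal bids, fixing the match at the top, and letting one player's lowest types bid zero is the method of Amann and Leininger [3]. Ding [4] has recently made that method explicit for arbitrary independent private values. The sign argument in Lemma 1 is the usual one [5, 6]. Recognising an exact derivative is the textbook way to solve a first-price auction [7].

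The results of [3, 4] do not apply directly to (1), where the prize depends on the opponent's type and on both bids. Prizes that depend on both bids are treated under complete information by Betto and Thomas [8]. The contribution of this note is to apply the standard steps in an order that leaves no constants to solve for, which both shortens the proof for $\lambda=\beta$ and gives the exact solution for $\lambda\ne\beta$. The game in which the resource constraint binds is not addressed.
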